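# Approximation Schemes for the Unsplittable Flow Problem on Rings and All Other Networks without Large Star Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which undirected network topologies admit an approximation scheme for the maximum-weight *unsplittable flow problem* (UFP). Our algorithms allow arbitrary capacities, demands and weights, and do not need the no-bottleneck assumption. We prove the following.

- On subdivisions of any fixed graph, UFP can be approximated as well as on the line, up to a factor $1+\varepsilon$ for any fixed $\varepsilon>0$.
- Combined with the scheme of Grandoni, Mömke and Wiese for the line, this gives a polynomial-time approximation scheme (PTAS) on graphs that exclude a fixed star as a minor. These include rings and trees with boundedly many leaves. For rings, the best polynomial-time ratio we know of was $2+\varepsilon$.
- Unless P = NP, no other class closed under topological minors has a PTAS, even with uniform capacities. Under the same assumption, we also determine which such classes have a fully polynomial scheme.

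The algorithm is a dynamic program over shrinking neighborhoods of the branch vertices. An exchange argument lets it commit to one of several possible routes for a request before solving the rest of the instance.

## 1 Introduction

An instance of the *unsplittable flow problem* (UFP) consists of a simple undirected graph $G=(V,E)$ on $n$ vertices, edge capacities $c_e$, and $k$ requests. Request $i$ has distinct ends $s_i,t_i$, a demand $\rho_i$ and a weight $w_i$. We must select requests of maximum total weight and give each one a single path, so that no edge carries more demand than its capacity. The *no-bottleneck assumption* says that $\max_i\rho_i\le\min_e c_e$.

Chakrabarti, Chekuri, Gupta and Kumar [6] investigated how the structure of $G$ affects the approximability of UFP. Under the no-bottleneck assumption, they gave the first constant ratios for the line and the ring. For the ring, they showed that a ratio $A$ on the line yields a ratio $1+A+\varepsilon$.

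The line is now known to have a PTAS [11]. The additive 1 in the ring reduction remains, however, because that reduction keeps either the routes through one fixed edge or the routes avoiding it. Nor does the scheme for the line directly cover three paths joined at a vertex. In this paper we find out how far beyond the line approximation schemes extend.

### 1.1 Our Results

A class of graphs is *closed under topological minors* if it is closed under taking subgraphs and suppressing vertices of degree two. Every minor-closed class has this property.

**Theorem 1.1** *Let $\mathcal G$ be closed under topological minors.*

1. *If $\mathcal G$ consists of forests whose components have bounded size, then UFP on $\mathcal G$ has a fully polynomial-time approximation scheme (FPTAS).*
2. *Otherwise, if some star $K_{1,q}$ is a minor of no graph in $\mathcal G$, then UFP on $\mathcal G$ has a PTAS. It has no FPTAS unless P = NP.*
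3. *In all remaining cases, UFP on $\mathcal G$ is APX-hard.*

*The algorithms allow arbitrary capacities and demands. The lower bounds hold with uniform capacities and the no-bottleneck assumption.*

The classification is therefore the same for general UFP and for the two restricted versions studied in [6].

The main contribution is the PTAS in Part 2, which needs no closure assumption. It follows from a reduction (Theorem 3.1) that turns an $A$-approximation for general UFP on the line into a $(1+\varepsilon)A$-approximation on subdivisions of any fixed graph. The other parts of Theorem 1.1 have short proofs and show that this PTAS reaches the boundary of what is possible.

### 1.2 Techniques

We first discard a small fraction of the weight of an optimal solution to create unused capacity. Each edge then has a *level*. An edge of level $j$ has at least $2^j$ unused capacity, and its traffic consists of a constant number of large requests and $O(2^j)$ further demand. This traffic can be guessed accurately enough for any edge of level at least $j$.

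On a ring, this suggests cutting at an edge of minimum level instead of minimum capacity. Two difficulties remain.

The first is branching. Cutting one leg of a three-legged tree leaves another three-legged tree, and the legs may interact at many scales. We therefore consider, for each $j$, the part of the graph reachable from the branch vertices through edges of level at least $j$. These *cores* are nested, and each has a bounded number of boundary edges. Between consecutive cores lie only paths, which we give to the algorithm for the line. A dynamic program finds the sequence of cores.

The second is the choice of routes. A request that we send through a boundary edge may be one that the optimum sends another way. We show that it is nevertheless safe to take the small requests of best weight-to-demand ratio first, because the requests they displace can fill the routes they vacate. The dynamic program has to remember these choices only when it breaks a cycle, and this happens a bounded number of times.

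### 1.3 Relationship to Previous Work

**The line.** After [6], Chekuri, Mydlarz and Shepherd [8] obtained a ratio of $2+\varepsilon$ under the no-bottleneck assumption. Without that assumption, Bonsma, Schulz and Wiese [5] gave the first constant ratio, and Anagnostopoulos et al. [2] reached $2+\varepsilon$. Further improvements ended with the PTAS of Grandoni, Mömke and Wiese [11]. We use that scheme as a black box and do not give a new proof of it.

**The ring.** The reduction in [6, Theorem 5.8] also works without the no-bottleneck assumption; see [5, Corollary 5.3]. Together with [11], it gives $2+\varepsilon$. Bansal, Chakrabarti, Epstein and Schieber [3] gave a quasi-polynomial-time scheme for lines and rings whose demands and capacities are quasi-polynomially bounded. We know of no earlier PTAS for the ring, or for trees with three leaves.

**Trees.** UFP is APX-hard on trees with unit demands [10], and on stars with general demands [15]. General trees admit a constant ratio under the no-bottleneck assumption [8], and an $O(\log^2 n)$ ratio without it [7]. Section 4 gives a simple hardness proof in the spirit of [15] that works on every tree with enough leaves, using uniform capacities.

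**Borrowed ideas.** Creating slack in a near-optimal solution is due to Grandoni, Mömke, Wiese and Zhou [12]. We prove the version we need using the interval covering argument of Bar-Noy et al. [4], in its primal-dual form [9]. Approximating loads by step functions and organizing small requests by weight-to-demand ratio are ideas used in [3]. Our additions are the dynamic program over cores and the exchange between alternative routes.

## 2 Preliminaries

### 2.1 Routings and Loads

Demands and capacities are positive integers, and weights are nonnegative rationals. All are given in binary, and $|I|$ denotes the input length. Components can be solved separately, so we assume that $G$ is connected and that there is at least one request.

A *route* is a pair $(i,P)$, where $P$ is a simple $s_i$–$t_i$ path. A *routing* is a set of routes for distinct requests. For a set $S$ of routes or requests, $\rho(S)$ and $w(S)$ denote its total demand and weight. For a set $S$ of routes, define the *load* and the *truncated load* of an edge by
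$$L_S(e)=\sum_{(i,P)\in S:\,e\in P}\rho_i,\qquad T_S(e,\mu)=\sum_{(i,P)\in S:\,e\in P}\min(\rho_i,\mu).$$
The ratio $T_S(e,\mu)/\mu$ is nonincreasing in $\mu>0$. A routing is *feasible* if $L_S\le c$, and OPT is the maximum weight of a feasible routing.

**Theorem 2.1 (Grandoni–Mömke–Wiese [11])** *For every fixed $\varepsilon>0$, there is a polynomial-time $(1+\varepsilon)$-approximation for UFP on a path with arbitrary capacities, demands and weights.*

### 2.2 Arms, Cores, and Gates

**Definition 2.2 (Arms)** *We say that $G$ has $a$ arms if there is a set $B\subseteq V$, containing every vertex of degree other than two, such that $E$ splits into $a$ paths with both ends in $B$ and no inner vertex in $B$. These paths are the* arms.

A ring has two arms, and a subdivision of a graph with $a$ edges has $a$ arms. We always have $|B|\le 2a$.

Any two vertices $s,t$ are joined by at most $2^{a+2}$ paths. Indeed, adding $s$ and $t$ to $B$ leaves at most $a+2$ arms, and every $s$–$t$ path is a union of these.

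The next fact is well known, and sharper bounds follow from Kleitman and West [13]. We include a short proof.

**Lemma 2.3** *A connected graph with no $K_{1,q}$ minor has at most $2q^4$ arms, which can be found in polynomial time.*

**Proof:** Every connected vertex set has fewer than $q$ outside neighbors. In particular, all degrees are below $q$, and a breadth-first search tree has fewer than $q$ childless vertices. Thus $V$ is covered by fewer than $q$ shortest paths, and at most $q$ vertices have degree one.

Each of these paths is induced and has fewer than $q^2$ edges leaving it. Every vertex of degree at least three on the path is incident to such an edge. Hence fewer than $q^3$ vertices have degree at least three.

If $G$ is a cycle, it has two arms. Otherwise, the vertices of degree other than two divide $E$ into at most $(q^4+q)/2$ paths and cycles. Split each cycle into two paths. ∎

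**Definition 2.4 (Cores and Gates)** *A* core *is a subgraph $C$ that contains $B$ and in which every component meets $B$. Its* boundary $\partial C$ *is the set of edges outside $C$ with an end in $V(C)$. For cores $C'\subseteq C$, the* gates *of $(C,C')$ are the edges of $E(C)\cap\partial C'$.*

**Lemma 2.5** *Suppose $G$ has $a$ arms, and let $C'\subseteq C$ be cores.*

1. *There are at most $n^{2a}$ cores, and each has at most $2a$ boundary edges.*
2. *The graph $C-V(C')$ is a disjoint union of paths. Every path in $C$ does exactly one of the following: it uses a gate, it lies in $C'$, or it lies in $C-V(C')$.*
3. *If every arm contained in $C$ is also contained in $C'$, then every gate is a bridge of $C$.*

**Proof:** On each arm, the edges missing from a core form a single subpath, possibly empty, whose inner vertices are also missing. These subpaths determine the core, and only their first and last edges are boundary edges. This proves Part 1.

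The graph $C-V(C')$ avoids $B$, so it lies in the interiors of the arms. Every edge of $C$ incident to $V(C')$ is either a gate or an edge of $C'$. Hence a path that meets $V(C')$ and uses no gate stays in $C'$. This proves Part 2.

Every cycle of $G$ is a union of whole arms. Under the hypothesis of Part 3, every cycle of $C$ therefore lies in $C'$ and contains no gate. ∎

## 3 Reducing Networks with Few Arms to the Line

**Theorem 3.1** *Suppose we are given an $A$-approximation algorithm for UFP on paths with arbitrary capacities and demands. For every $a$ and every $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)A$-approximation for UFP on graphs with $a$ arms. It uses $|I|^{2^{O(a)}/\varepsilon^3}$ time and at most that many calls to the given algorithm, each on an instance of size polynomial in $|I|$.*

The reduction is deterministic. If the given algorithm is randomized and achieves its ratio in expectation, then so does ours. We first record the main consequence.

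**Corollary 3.2** *For every fixed $q$, UFP has a PTAS on graphs with no $K_{1,q}$ minor. In particular, it has a PTAS on rings and on trees with a bounded number of leaves.*

**Proof of Corollary 3.2:** Apply Lemma 2.3 to each component, and use the scheme of Theorem 2.1 in Theorem 3.1. ∎

The rest of this section proves Theorem 3.1. We use the following constants, which depend only on $a$ and $\varepsilon$:
$$K=1+\lceil 16a/\varepsilon\rceil,\quad N=2a(K+1),\quad \lambda=4a+128N,\quad \kappa=2^{a+4}\lambda^2,\quad \theta=\frac1{24\kappa}.$$

Replace every demand $\rho_i$ by $2\rho_i$ and every capacity $c_e$ by $2c_e+1$. The feasible routings do not change, and each now leaves at least one unit free on every edge. Let $J$ be the least integer with $2^J\ge\sum_i\rho_i$. Then $1\le J=O(|I|)$.

### 3.1 Creating Slack

We need a covering lemma for intervals, which is proved in the appendix.

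**Lemma 3.3** *Let $\mathcal Q$ be a finite family of subpaths of a path. Each $Q\in\mathcal Q$ has a size $\rho_Q>0$ and a weight $w_Q\ge0$. Let $K\ge2$, and suppose each edge $e$ has a requirement $\mu_e\ge0$ with*
$$\sum_{Q\ni e}\min(\rho_Q,\mu_e)\ge K\mu_e.$$
*Then some $\mathcal F\subseteq\mathcal Q$ has $w(\mathcal F)\le 4w(\mathcal Q)/(K-1)$ and $\sum_{Q\in\mathcal F:\,Q\ni e}\rho_Q\ge\mu_e$ for every $e$.*

**Lemma 3.4** *There are levels $\ell:E\to\{0,\dots,J-1\}$ and a routing $S_0$ with $w(S_0)\ge(1-\varepsilon/2)\mathrm{OPT}$ such that, for every edge $e$,*
$$L_{S_0}(e)\le c_e-2^{\ell(e)},\qquad T_{S_0}(e,\mu)\le K\mu\quad\text{for all }\mu\ge2^{\ell(e)+1}.$$

**Proof:** Let $\mathcal O$ be an optimal routing. Define $\ell(e)$ as the least $j\ge0$ with $T_{\mathcal O}(e,2^{j+1})<K2^{j+1}$. The value $j=J-1$ qualifies. Since $T_{\mathcal O}(e,\mu)/\mu$ is nonincreasing, every subset of $\mathcal O$ satisfies the second inequality of the lemma.

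Set $\mu_e=2^{\ell(e)}$ if $\ell(e)\ge1$, and $\mu_e=0$ otherwise. By the minimality of $\ell(e)$, we have $T_{\mathcal O}(e,\mu_e)\ge K\mu_e$.

A route meets each arm in at most two subpaths. Give each such subpath the demand and the full weight of its route, and apply Lemma 3.3 on every arm. Delete each route that has a selected subpath, and let $S_0$ be what remains.

The deleted weight is at most $8a\,\mathrm{OPT}/(K-1)\le\varepsilon\,\mathrm{OPT}/2$. Selected subpaths through the same edge belong to different routes, so the load on $e$ falls by at least $\mu_e$. Edges of level zero already have one free unit. ∎

The levels are used only in the analysis. The algorithm does not compute them.

### 3.2 Choosing the Routes through the Gates

Throughout this subsection, fix an integer $j\ge0$, cores $C'\subseteq C$, and a set $\mathcal A$ of *available* requests whose ends are connected in $C$. A *gate route* is a route in $C$ that uses a gate. A request or route is *tiny* if its demand is at most $u=\theta2^j$, and *large* otherwise.

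A *link set* is a set $\Lambda\subseteq E(C)$ of at most $\lambda$ edges that contains all gates and all edges of $C$ incident to $B$. Its members are *links*, and the components of $C-\Lambda$ are *segments*. A segment is either a single vertex or a path in the interior of an arm. There are at most $|B|+\lambda\le2\lambda$ segments.

The *type* of a request or path is the unordered pair of segments containing its ends. The two segments may coincide. Two paths of positive length in $C$ are in the same *class* if they have the same type and use the same links. A *gate class* is a class whose links include a gate.

**Lemma 3.5** *Fix a link set.*

1. *For every request $i$ of type $\tau$, each class of type $\tau$ contains exactly one $s_i$–$t_i$ path.*
2. *Paths in the same class agree on all edges, except possibly those inside the two segments of their type.*
3. *There are at most $\kappa$ classes.*

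**Proof:** All vertices of a non-singleton segment have degree two in $G$. A path that enters such a segment must therefore end in it or traverse all of it. For a segment containing neither end of the path, the links determine whether it is traversed. This proves Part 2.

Let $P$ be a path of type $\{\sigma,\sigma'\}$. If $\sigma\ne\sigma'$, then $P$ meets these two segments only in its initial and final subpaths. Replace these by subpaths of the segments leading to the ends of request $i$.

If $\sigma=\sigma'$ and $P$ lies in $\sigma$, use the subpath of $\sigma$ between $s_i$ and $t_i$. Otherwise $P$ leaves through one end of $\sigma$ and returns through the other. Keep its outside part, and join $s_i$ and $t_i$ to the two ends of $\sigma$ according to their order along $\sigma$.

In every case, we obtain an $s_i$–$t_i$ path with the same links. It is unique, since the symmetric difference of two such paths would be a nonempty even subgraph of the forest $C-\Lambda$. This proves Part 1.

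The same argument applies to any pair of distinct vertices of type $\tau$. Hence each of the at most $4\lambda^2$ types has at most $2^{a+2}$ classes. ∎

For each link set, fix an order of the classes with the gate classes first. For a type $\tau$, let $R_\tau$ list the tiny available requests of that type in nonincreasing order of $w_i/\rho_i$, with ties broken by index. To *assign* a request to a class means to give it the path from Lemma 3.5.

**Definition 3.6 (Candidate)** *A* recipe *consists of*

- *a link set;*
- *at most $2N/\theta$ gate routes for distinct large available requests; and*
- *an integer $n_\gamma\in\{0,\dots,k\}$ for each gate class $\gamma$.*

*For each type $\tau$, go through its gate classes in order, assigning the next $n_\gamma$ requests of $R_\tau$ to $\gamma$. If all the lists are long enough, these routes and the specified large routes form a* candidate *for $(j,C,C',\mathcal A)$.*

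There are at most $(|E|+1)^\lambda(2^{a+2}k+1)^{2N/\theta}(k+1)^\kappa$ recipes, which is $|I|^{2^{O(a)}/\varepsilon^3}$. The next lemma shows that restricting the gate routes to candidates costs a little capacity and no weight.

**Lemma 3.7 (Exchange)** *Let $S$ be a routing of available requests in $C$ whose gate routes satisfy*
$$\sum_{\text{gate routes }(i,P)\in S}\min(\rho_i,2^{j+1})\le N2^{j+1}.\tag{3.1}$$
*Then there is a routing $S'$ of available requests in $C$ such that*

1. *the gate routes of $S'$ form a candidate;*
2. *$S'$ and $S$ have the same large routes;*
3. *$w(S')\ge w(S)$; and*
4. *$L_{S'}(e)\le L_S(e)+2^j/4$ for every $e\in E(C)$.*

**Proof:** By (3.1), there are at most $2N/\theta$ large gate routes, and the tiny gate routes have total demand at most $2N2^j$.

**Choosing the links.** Let each tiny gate route place a mass equal to its demand at each of its ends. The total mass is at most $4N2^j$. Start with the at most $4a$ compulsory links.

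While some non-singleton segment has mass above $2^j/16$, scan it from one end. Stop at the first vertex $v$ where the accumulated mass exceeds $2^j/16$, and make the edges of $C$ at $v$ links.

Each step adds at most two links. The scanned vertices hold more than $2^j/16$ mass and are never scanned again. Thus there are at most $64N$ steps, and we obtain a link set in which
$$\text{every non-singleton segment has mass at most }2^j/16.\tag{3.2}$$

**Removing routes.** Treat each type $\tau$ separately. Let $q_\tau$ be its number of classes, and assume $q_\tau\ge1$, since otherwise there is nothing to do. Let $D_\tau$ be the total demand of the tiny gate routes of type $\tau$ in $S$.

Let $H_\tau$ be the shortest prefix of $R_\tau$ with demand at least $D_\tau+q_\tau u$, or all of $R_\tau$ if there is no such prefix. Let $W_\tau\subseteq S$ consist of the tiny gate routes of type $\tau$, together with all routes whose request lies in $H_\tau$. Then
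$$\rho(W_\tau)\le2D_\tau+(q_\tau+1)u.\tag{3.3}$$

Remove $W_\tau$ from $S$, and let $R'_\tau$ be the sublist of $R_\tau$ formed by the requests that are now unrouted. It begins with $H_\tau$, and it contains all requests of $W_\tau$.

**Refilling the classes.** For each class $\gamma$ of type $\tau$, let $D_\gamma$ be the demand of the routes of $W_\tau$ in $\gamma$. Go through all classes of type $\tau$ in order. Assign successive requests of $R'_\tau$ to $\gamma$ until their demand reaches $D_\gamma$ or the list runs out. Class $\gamma$ receives demand at most $D_\gamma+u$.

Let $S'$ be the routing obtained after treating all types. Part 2 is immediate.

**Part 1.** The values $D_\gamma$ of the gate classes of type $\tau$ sum to $D_\tau$. These classes come first, so they receive a prefix of $R'_\tau$ with demand at most $D_\tau+q_\tau u$. This prefix lies in $H_\tau$, and is therefore also a prefix of $R_\tau$. All the old tiny gate routes were removed. Hence the gate routes of $S'$ are described by a recipe.

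**Part 3.** The newly assigned requests of type $\tau$ form a prefix $F$ of $R'_\tau$. Let $W$ be the set of requests of $W_\tau$. If $F$ is the whole list, then $F\supseteq W$. Otherwise $\rho(F)\ge\rho(W)$, so $\rho(F\setminus W)\ge\rho(W\setminus F)$. Every ratio $w_i/\rho_i$ in $F\setminus W$ is at least every such ratio in $W\setminus F$. In both cases, $w(F)\ge w(W)$.

**Part 4.** Fix $e\in E(C)$. If $e$ is not inside either segment of $\tau$, then each class of type $\tau$ uses $e$ on all of its paths or on none. The changes for this type increase the load on $e$ by at most $q_\tau u$.

Now suppose $e$ lies inside a segment $\sigma$ of $\tau$. The increase is at most the entire newly assigned demand of type $\tau$. By (3.3), this is at most
$$\rho(W_\tau)+q_\tau u\le2D_\tau+3q_\tau u.$$
The segment $\sigma$ is not a singleton, so (3.2) gives $\sum_{\tau\ni\sigma}D_\tau\le2^j/16$. Summing over all types, the load on $e$ increases by at most $2^j/8+3\kappa u=2^j/4$. ∎

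### 3.3 The Dynamic Program

The algorithm shrinks a core in $J$ steps. It cannot store all the routes chosen in earlier steps, so it stores an upper bound on their load.

**Definition 3.8 (Profile)** *A* level-$j$ profile *is a function $L_Z+h$ on $E$ with the following form. The set $Z$ has at most $N$ routes. The function $h$ is constant on each of at most $a+16N$ subpaths of arms that partition $E$, and its values are multiples of $2^j/8$ in $[0,(N+1)2^j]$.*

Each level has $|I|^{O(aN)}$ profiles.

**States.** A state is a tuple $(j,C,\mathcal A,r)$. Here $0\le j\le J$, $C$ is a core, $\mathcal A$ is a set of requests whose ends are connected in $C$, and $r$ is a level-$j$ profile. In the initial state, $j=0$, $C=G$, all requests are available, and $r\equiv1/4$. A state is *final* if $j=J$ and $C$ has no edges.

**Transitions.** From a state with $j<J$, choose a core $C'\subseteq C$, a candidate $X$ for $(j,C,C',\mathcal A)$, and a level-$(j+1)$ profile $r'$ such that
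$$r+L_X\le r'\ \text{ on }E(C'),\qquad r+L_X\le c\ \text{ on }E(C)\setminus E(C').\tag{3.4}$$

Run the given line algorithm on each component of $C-V(C')$. Use capacities $\lfloor c-r-L_X\rfloor$, deleting edges of capacity zero. Offer it the requests of $\mathcal A$ that are not used by $X$ and have both ends in that component. Let $Y$ be the union of the returned routings.

The transition has value $w(X)+w(Y)$ and leads to $(j+1,C',\mathcal A',r')$, where
$$\mathcal A'=\{i\in\mathcal A:\ i\text{ is not used by }X,\text{ and }s_i,t_i\text{ are connected in }C'\}.\tag{3.5}$$

**Output.** Generate the acyclic graph of all reachable states. Find a maximum-value sequence of transitions from the initial state to a final state, and return the union of its sets $X$ and $Y$.

**Lemma 3.9** *Every sequence of transitions from the initial state to a final state gives a feasible routing whose weight is the value of the sequence.*

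**Proof:** Within a transition, $X$ and $Y$ use distinct available requests. The requests of $X$ are excluded from $\mathcal A'$ explicitly. Those of $Y$ are excluded because their ends lie outside $V(C')$. Thus no request is used twice.

The routes of $Y$ avoid $C'$. By induction and the first inequality in (3.4), the profile of each state bounds the load of all earlier routes on its core.

Every edge leaves the core in exactly one transition. In that transition, $r+L_X+L_Y\le c$ on the edge, and no later route uses it. ∎

**Lemma 3.10** *There are $|I|^{2^{O(a)}/\varepsilon^3}$ reachable states and transitions.*

**Proof:** We have already counted levels, cores, profiles and recipes. It remains to count the sets $\mathcal A$.

Call a transition *breaking* if some arm is contained in $C$ but not in $C'$. A sequence has at most $a$ breaking transitions.

In any other transition, each route of $X$ uses a gate that is a bridge of $C$, by Lemma 2.5. Its ends are therefore not connected in $C'$. For such a transition, the condition in (3.5) that $i$ is not used by $X$ is redundant.

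It follows that, in any reachable state, $\mathcal A$ consists of all requests whose ends are connected in the current core, except those used by the candidates of earlier breaking transitions. Inductively, these candidates are determined by the level, the two cores and the recipe of each breaking transition. Thus $\mathcal A$ is determined by the current core and at most $a$ such records. ∎

### 3.4 Bounding the Weight

**Proof of Theorem 3.1:** By Lemmas 3.9 and 3.10, it suffices to exhibit a sequence of transitions of value at least $(1-\varepsilon/2)\mathrm{OPT}/A$. Take $\ell$ and $S_0$ from Lemma 3.4.

**The cores.** Let $C_j$ be the union of those components of $(V,\{e:\ell(e)\ge j\})$ that meet $B$. Then $G=C_0\supseteq C_1\supseteq\dots\supseteq C_J$, and $C_J$ has no edges. Moreover,
$$\ell(e)\ge j\ \text{ for }e\in E(C_j),\qquad \ell(e)<j\ \text{ for }e\in\partial C_j.\tag{3.6}$$
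In particular, every gate of $(C_j,C_{j+1})$ has level exactly $j$.

**The candidates.** Let $\mathcal A_0$ be the set of all requests. We process $j=0,\dots,J-1$ in order. Before step $j$, we have fixed routings $X_0,Y_0,\dots,X_{j-1},Y_{j-1}$, and we hold a routing $S_j$ in $C_j$ of requests from $\mathcal A_j$. We maintain that the union $S$ of all these routings satisfies, for every edge $e$,
$$L_S(e)\le c_e-\tfrac12\,2^{\ell(e)},\qquad T_S(e,\mu)\le(K+1)\mu\quad\text{for all }\mu\ge2^{\ell(e)+1}.\tag{3.7}$$

This holds initially. At step $j$, sum the second inequality over the at most $2a$ gates, with $\mu=2^{j+1}$. This shows that $S_j$ satisfies (3.1).

Apply Lemma 3.7 to $S_j$. By Lemma 2.5, the resulting routing splits into three parts:

- its gate routes $X_j$, which form a candidate;
- its routes $Y_j$ in $C_j-V(C_{j+1})$; and
- its routes $S_{j+1}$ in $C_{j+1}$.

Define $\mathcal A_{j+1}$ by (3.5). It contains all requests of $S_{j+1}$.

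We check that (3.7) is preserved. By (3.6), step $j$ can affect an edge $e$ only if $j\le\ell(e)$. At every stage, the load on $e$ therefore exceeds $L_{S_0}(e)$ by at most
$$\sum_{j=0}^{\ell(e)}2^j/4<\tfrac12\,2^{\ell(e)}.$$
All routes added to or removed from $e$ have demand at most $2^{\ell(e)}$. For $\mu\ge2^{\ell(e)+1}$, the truncated load thus changes by exactly the same amount as the load. Both inequalities in (3.7) now follow from Lemma 3.4.

Since $C_J$ has no edges, $S_J$ is empty. The final routing $S^*=\bigcup_j(X_j\cup Y_j)$ satisfies (3.7), and $w(S^*)\ge w(S_0)$.

**The profiles.** Let $f_j$ be the load of $X_0\cup\dots\cup X_{j-1}$. We claim that there is a level-$j$ profile $r_j$ with
$$f_j+2^j/4\ \le\ r_j\ \le\ f_j+2^j/2\qquad\text{on }E(C_j).\tag{3.8}$$
For $j=0$, take $r_0\equiv1/4$.

For $j\ge1$, let $F$ be the set of routes in $X_0\cup\dots\cup X_{j-1}$ that have an edge in $C_j$. Each also uses an earlier gate, which lies outside $C_j$. Hence each uses an edge of $\partial C_j$. By (3.6), we may apply (3.7) to these boundary edges with $\mu=2^j$, and we obtain
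$$\sum_{(i,P)\in F}\min(\rho_i,2^j)\le N2^j.$$
Let $Z$ consist of the routes of $F$ with demand above $2^j$, and put $F'=F\setminus Z$. Then $|Z|\le N$ and $\rho(F')\le N2^j$.

Along an arm, $L_{F'}$ changes only at ends of routes. Its total variation along all arms is therefore at most $2N2^j$. Scan each arm, and start a new subpath whenever the next edge would make the range of $L_{F'}$ on the current subpath exceed $2^j/8$. Each such event uses up more than $2^j/8$ of the variation, so we obtain at most $a+16N$ subpaths.

On each subpath, let $h$ be the least multiple of $2^j/8$ that is at least $2^j/4$ plus the maximum of $L_{F'}$ there. Then
$$L_{F'}+2^j/4\le h\le L_{F'}+2^j/2\le(N+1)2^j.$$
Thus $r_j=L_Z+h$ is a profile. Since $f_j=L_F$ on $E(C_j)$, it satisfies (3.8).

**The transitions.** On $E(C_{j+1})$, inequality (3.8) gives
$$r_j+L_{X_j}\le f_{j+1}+2^j/2=f_{j+1}+2^{j+1}/4\le r_{j+1}.$$
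On $E(C_j)\setminus E(C_{j+1})$, inequalities (3.6)–(3.8) give
$$r_j+L_{X_j}+L_{Y_j}\le L_{S^*}+2^j/2\le c.$$

Hence the candidates $X_j$ define transitions between the states $(j,C_j,\mathcal A_j,r_j)$. Loads are integers, so $Y_j$ is feasible for the line instances of the $j$th transition. That transition therefore has value at least $w(X_j)+w(Y_j)/A$.

The total value is at least
$$\frac{w(S^*)}{A}\ge\frac{(1-\varepsilon/2)\mathrm{OPT}}{A}\ge\frac{\mathrm{OPT}}{(1+\varepsilon)A}.\qquad∎$$

**Remark.** With a larger exponent, Theorem 3.1 also holds when each request has its own list of permitted paths. Refine the type of a request by recording which classes give it a permitted path. Requests of the same refined type are interchangeable in Lemma 3.7, and $\kappa$ grows by a factor of at most $2^{2^{a+2}}$. Allow only permitted routes in candidates and line instances. The rest of the proof is unchanged. This covers fixed routes, hop limits and one-way edges.

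## 4 Hardness on Trees with Many Leaves

**Theorem 4.1** *Let $\mathcal T$ be a family of trees in which, given $m$, a member with at least $m$ leaves can be constructed in time polynomial in $m$. Then UFP on $\mathcal T$ is APX-hard, even with uniform capacities, the no-bottleneck assumption, and weights in $\{1,2\}$.*

**Proof:** We reduce from maximum independent set in cubic graphs, which is APX-hard [1]. Let $H$ be a cubic graph with $h$ vertices and independence number $\alpha$. Note that $\alpha\ge h/4$.

Take a tree in $\mathcal T$ with at least $5h/2$ leaves, and assign a distinct leaf to every vertex and every edge of $H$. Give all tree edges capacity $U=3h$. Create the following requests.

- For each incidence between a vertex $v$ and an edge $e$ of $H$, an *incidence request* joins their leaves. It has demand 1 and weight 1.
- For each vertex $v$, a *blocker* joins the leaf of $v$ to its neighbor in the tree. It has demand $U$ and weight 2.
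- For each edge $e$, a *filler* joins the leaf of $e$ to its neighbor in the tree. It has demand $U-1$ and weight 1.

There are only $3h$ incidence requests, so only the edges at the assigned leaves can be overloaded.

Given an independent set $M$, route all fillers, the three incidence requests of each $v\in M$, and the blocker of each $v\notin M$. This routing is feasible and has weight $7h/2+|M|$.

Conversely, take any feasible routing. Add every missing filler, dropping one incidence request at its leaf if necessary. Then, for every vertex with at most two routed incidence requests, drop those requests and route its blocker. Neither operation decreases the weight.

Let $M$ be the set of vertices that still have all three incidence requests. The fillers force $M$ to be independent, and the weight is now $7h/2+|M|$.

Thus $\mathrm{OPT}=7h/2+\alpha\le15\alpha$. A routing of weight at least $(1-\delta)\mathrm{OPT}$ yields an independent set of size at least $(1-15\delta)\alpha$. ∎

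## 5 The Classification

**Proof of Theorem 1.1 (Part 1):** Consider a tree with at most $p$ vertices. Discard requests that do not fit on their own, and let $w_{\max}$ be the largest remaining weight. We may assume $w_{\max}>0$. Replace each weight by $\lfloor kw_i/(\varepsilon w_{\max})\rfloor$. Optimizing these weights loses at most $\varepsilon w_{\max}\le\varepsilon\,\mathrm{OPT}$.

Group the requests by their pair of ends. There are at most $p^2$ groups, and all requests in a group use the same path. For each group and each total rounded weight up to $k^2/\varepsilon$, the usual knapsack dynamic program finds a subset of least demand with that weight, if one exists.

Try all of the at most $(k^2/\varepsilon+1)^{p^2}$ combinations, and return the best feasible one. For fixed $p$, this is an FPTAS. ∎

**Proof of Theorem 1.1 (Part 2):** The PTAS is Corollary 3.2.

Suppose some graph in $\mathcal G$ has a cycle. Then $\mathcal G$ contains the triangle. Take a PARTITION instance with numbers $\rho_1,\dots,\rho_k\le U$ of sum $2U$. Give every edge of the triangle capacity $U$, and create unit-weight requests with these demands between one pair of vertices. All requests can be routed exactly when a partition exists. An FPTAS with $\varepsilon<1/k$ would decide this.

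Otherwise $\mathcal G$ consists of forests with degrees below $q$ and components of unbounded size. It therefore contains all paths. UFP on paths is strongly NP-hard even with uniform capacities [5], so it has no FPTAS unless P = NP. With uniform capacities, requests violating the no-bottleneck assumption cannot be routed and may be discarded. ∎

**Proof of Theorem 1.1 (Part 3):** The graphs in $\mathcal G$ have arbitrarily large star minors, so $\mathcal G$ contains trees with arbitrarily many leaves.

If these trees have unbounded degree, then $\mathcal G$ contains every star. Otherwise they contain paths through arbitrarily many vertices of degree at least three. Then $\mathcal G$ contains every *comb*, that is, every path with one pendant edge added at each vertex.

Theorem 4.1 applies to both the stars and the combs. ∎

## 6 Concluding Remarks

The exponent in Theorem 3.1 is large, and we have not tried to optimize it. Its exponential dependence on $a$ comes from the number of paths between two vertices. We do not know whether a polynomial dependence is possible for all graphs with $a$ arms.

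Theorem 1.1 classifies approximation schemes only. It does not say which of the APX-hard classes have a constant ratio. For weighted unit demands, outerplanar graphs do [14]. A natural next question is whether weighted UFP under the no-bottleneck assumption has a constant ratio on every class of bounded treewidth. We do not resolve it here.

## A The Technical Covering Lemma

The argument below follows the interval covering analysis of [4, 9].

**Proof of Lemma 3.3:** We choose intervals in rounds and then delete the unnecessary ones.

**Selection.** Let $\mathcal F_t$ be the family chosen before round $t$. The *deficit* of an edge $e$ is $\mu_e$ minus the total size of the members of $\mathcal F_t$ that contain $e$. Stop if no deficit is positive. Otherwise let $e_t$ be an edge of largest deficit $m_t>0$, and let $\mathcal Q_t$ be the family of unchosen intervals containing $e_t$.

The chosen intervals through $e_t$ have total size below $\mu_{e_t}$. The hypothesis therefore gives
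$$\sum_{Q\in\mathcal Q_t}\min(\rho_Q,\mu_{e_t})\ge(K-1)\mu_{e_t}.$$
Since $m_t\le\mu_{e_t}$, it follows that
$$\sum_{Q\in\mathcal Q_t}\min(\rho_Q,m_t)\ge(K-1)m_t.\tag{A.1}$$
In particular, $\mathcal Q_t$ is nonempty.

Charge each $Q\in\mathcal Q_t$ the amount $y_t\min(\rho_Q,m_t)$. Here $y_t\ge0$ is as large as possible subject to no interval's total charge exceeding its weight. Choose one member of $\mathcal Q_t$ whose total charge now equals its weight. Summing all charges and using (A.1), we get
$$(K-1)\sum_t y_tm_t\le w(\mathcal Q).\tag{A.2}$$

**Deletion.** Examine the chosen intervals in reverse order of selection. Delete an interval whenever all requirements remain satisfied without it. Let $\mathcal F$ be the final family.

Fix a round $t$ and an interval $Q\in\mathcal F\cap\mathcal Q_t$. When $Q$ was examined, all of $\mathcal F\cup\mathcal F_t$ was still present. Since $Q$ was kept, it contains an edge $g_Q$ whose requirement is not met by $(\mathcal F\cup\mathcal F_t)\setminus\{Q\}$.

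Consider those $Q\in\mathcal F\cap\mathcal Q_t$ for which $g_Q$ is at or to the left of $e_t$. If there are any, let $Q^*$ be one with $g_{Q^*}$ rightmost. Each of the others contains both its own edge $g_Q$ and $e_t$, and hence contains $g_{Q^*}$. Their total size is therefore less than the deficit of $g_{Q^*}$ in round $t$, which is at most $m_t$.

Including $Q^*$, this group contributes at most $2m_t$ to the sum of the values $\min(\rho_Q,m_t)$. The same holds for the intervals with $g_Q$ to the right of $e_t$. Thus
$$\sum_{Q\in\mathcal F\cap\mathcal Q_t}\min(\rho_Q,m_t)\le4m_t.$$

Every member of $\mathcal F$ was charged its full weight. By (A.2),
$$w(\mathcal F)=\sum_t y_t\sum_{Q\in\mathcal F\cap\mathcal Q_t}\min(\rho_Q,m_t)\le4\sum_t y_tm_t\le\frac{4\,w(\mathcal Q)}{K-1}.\qquad∎$$
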